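\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Fp}{\mathcal F^{\mathrm{path}}}
\newcommand{\Fb}{\mathcal F^{\mathrm{bd}}}
\newcommand{\Ext}{\mathcal E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spt}{\operatorname{spt}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Extrapolation with two-layer ReLU networks]{Minimax rates and an efficient algorithm for extrapolation with two-layer ReLU networks}
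\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-layer ReLU network with $m$ neurons is observed with noise at $n$ random points of a connected domain. We ask how well it can be predicted on a part of the convex hull of the domain where no data are available. In every fixed dimension $d\geq2$, the minimax mean squared error is $m^5/n$ for $n\geq m^5$, up to logarithmic factors. The neurons need not be separated or in general position.

For networks of bounded path norm and a known input density, we construct an estimator which runs in polynomial time and attains the same exponents. It combines thresholding with convex programs in one variable.

The analysis also shows that the $L^2$-norm of a network with arbitrary weights grows by at most a factor of order $m^2$ from the domain to a compact subset of its convex hull. The exponent $2$ is optimal.
\end{abstract}

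\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\F_m$ be the class of \emph{two-layer ReLU networks} of width $m$, that is, of functions
\begin{equation}\label{eq network}
f(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad \sigma(\tau)=\max\{\tau,0\},
\end{equation}
on $\R^d$. Suppose that a bounded $f\in\F_m$ is observed with noise at $n$ points drawn from a distribution $\P$. In fixed dimension, least squares recovers $f$ with mean squared error at most $m/n$, up to logarithmic factors, if the error is also measured under $\P$. The same rate holds under a test distribution $\Q$ with bounded density with respect to $\P$. This argument gives no information when $\Q$ charges a region in which there are no training data.

Dong and Ma \cite{DM} ask for which $\P$, $\Q$ and function classes $\F$ agreement under $\P$ forces agreement under $\Q$. They measure this by the ratio
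\begin{equation}\label{eq ratio}
\sup_{f,g\in\F}\frac{\|f-g\|_{L^2(\Q)}^2}{\|f-g\|_{L^2(\P)}^2},
\end{equation}
which they bound for additive models. They also show that two-layer networks cannot extrapolate beyond the support of $\P$ for data on a sphere. Kalavasis, Zadik and Zampetakis \cite{KZZ} prove such \emph{transfer inequalities} for polynomials, even for disjoint supports. They observe that their inequality has no general analogue for ReLU networks, and leave open to what extent neural networks can transfer. More recently, extrapolation rates have been derived from regularity assumptions on the target function \cite{ABW}.

A ReLU network is not smooth, but it is rigid in a different way. It fails to be differentiable along entire hyperplanes, so a kink which is observed in one place continues across any gap in the data. This property and its extension to infinite width are discussed in \cite[Section 5]{EW}. Related qualitative results say that finite two-layer networks cannot be localized \cite{CLM,Lu} and that, under non-degeneracy conditions, ReLU networks can be identified from their values on a subset \cite{BBM}. Stability estimates for networks on a subdomain, with constants depending on the configuration of the neurons, are given in \cite{LMX}. None of these results yields a rate outside the support of $\P$ which is uniform over $\F_m$. The difficulty is that neurons may cluster at many scales and nearly cancel.

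In this article, we determine that rate. Let $\P$ have a density which is bounded above and below on a bounded connected open set $U$. A single neuron can vanish on $U$ and be positive at any given point outside its closed convex hull. We therefore take $\Q$ to have a bounded density on a compact set $K\subset\conv(U)$. For the lower bounds, we assume that this density is bounded below on a ball at positive distance from $U$. For large $m$ and $n\geq m^5$, we prove that
\begin{equation}\label{eq intro rate}
\frac{c}{(\log m)^{C}}\,\frac{m^5}{n}\;\leq\;\inf_{\tilde f}\sup_{f}\E\|\tilde f-f\|_{L^2(\Q)}^2\;\leq\; C(\log n)^2\,\frac{m^5}{n}.
\end{equation}
The infimum is over all estimators. The supremum is over the networks in $\F_m$ which are bounded by one on $U$, or over those of path norm at most one. For the latter class and a known density, an estimator which runs in polynomial time has error $O(m^5/n^{1-\delta})$ for any fixed $\delta>0$. We also prove that
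\begin{equation}\label{eq intro transfer}
\|f\|_{L^2(K)}\leq C\,m^2\,\|f\|_{L^2(U)}\qquad\forall\ f\in\F_m
\end{equation}
and that the exponent is sharp. Thus the ratio \eqref{eq ratio} for $\F_m$ is $m^4$ up to logarithmic factors. The constants depend on the dimension and the geometry, but the powers of $m$ and $n$ do not.

Our proofs use the representation of a network by a signed measure on its parameters \cite[Section 2.3]{EW} and its link to the Radon transform \cite{OWSS}. We expand this measure in spherical harmonics. The values of the network on a ball determine each coefficient locally up to a polynomial. Each coefficient is also a measure on the line with at most $2m$ atoms, and a polynomial can be separated from such a measure by convex optimization, wherever the atoms lie. This last step is a version of Logan's phenomenon \cite{DL}. Noise is removed by ridgelet thresholding, following Cand\`es \cite{Can99,Can03}. The lower bound uses the moment matching method of \cite{LNS,CL}.

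Section \ref{section measures} contains the integral geometry. In Section \ref{section extrapolation}, we construct an extension operator from $U$ to $K$ and deduce \eqref{eq intro transfer}. The statistical results are proved in Section \ref{section rates}.

\subsection{Notation}

Throughout, $d\geq2$ is fixed, $B_r(x)$ is the open Euclidean ball and $B_r=B_r(0)$. The set $U\subset\R^d$ is non-empty, open, bounded and connected, and $K\subset\conv(U)$ is compact. We choose the scale such that $U\subseteq B_1$. Constants $c,C>0$ may depend on $d$, $U$, $K$ and other fixed quantities, but never on $m$, $n$ or the network.

For a network represented as in \eqref{eq network}, we write $\|f\|_{\mathrm{path}}=\sum_i|a_i|(|w_i|+|b_i|)$ and set
\[
\Fp_m=\{f\in\F_m:\|f\|_{\mathrm{path}}\leq1\}\ \subseteq\ \Fb_m=\{f\in\F_m:|f|\leq1\text{ on }U\}.
\]
The Fourier transform is $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}\d x$. The total variation norm of a measure is $\|\mu\|$, and $\Phi_\sharp\mu$ is its push-forward along $\Phi$. We fix an even function $0\leq\eta\in C_c^\infty(-1,1)$ with integral one and put $\eta_h=h^{-1}\eta(\cdot/h)$.

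\section{Networks as measures on hyperplanes}\label{section measures}

\subsection{A norm on parameter space}

A point $(\theta,t)$ of the cylinder $Z=S^{d-1}\times\R$ describes the hyperplane $\{x:\theta\cdot x=t\}$. For a finite signed measure $\mu$ with compact support in $Z$, let
\[
f_\mu(x)=\frac12\int_Z|\theta\cdot x-t|\d\mu(\theta,t).
\]
We call $\mu$ \emph{even} if it is invariant under $(\theta,t)\mapsto(-\theta,-t)$. Since $\sigma(\tau)=(\tau+|\tau|)/2$, every $f\in\F_m$ can be written as
\begin{equation}\label{eq representation}
f=A+f_\mu,\qquad A\text{ affine},\quad\mu\text{ even, a sum of at most $2m$ atoms},\quad\|\mu\|\leq\|f\|_{\mathrm{path}}.
\end{equation}
The translate $f(\cdot+z)$ corresponds to the even measure $\mu^z=(S_z)_\sharp\mu$, where $S_z(\theta,t)=(\theta,t-\theta\cdot z)$.

Let $Y$ run through a real orthonormal basis of $L^2(S^{d-1})$ which consists of spherical harmonics, and set $N_Y=\deg Y+1$. By the addition formula,
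\begin{equation}\label{eq addition}
\sum_{N_Y=N}Y(\theta)^2\leq CN^{d-2}.
\end{equation}
For a distribution $\mu$ on $Z$, define the distribution $\mu_Y$ on $\R$ by $\langle\mu_Y,q\rangle=\langle\mu,Y\otimes q\rangle$. We use the norm
\[
\|\mu\|_{-s}^2=\sum_Y\int_\R\frac{|\widehat{\mu_Y}(\lambda)|^2}{(N_Y^2+\lambda^2)^{s}}\d\lambda,\qquad s=\frac{d+3}2,
\]
which is equivalent to the usual norm of the Sobolev space $H^{-s}(Z)$. In particular, if $\chi\in C_c^\infty(Z)$ and $\Phi(\theta,t)=(\theta,rt+\theta\cdot z)$ with $r>0$, then
\begin{equation}\label{eq invariance}
\|\chi\cdot\Phi_\sharp\mu\|_{-s}\leq C_{\chi,r}\|\mu\|_{-s}\qquad\forall\ |z|\leq1.
\end{equation}
For a finite measure, Minkowski's inequality and \eqref{eq addition} give $\sum_{N_Y=N}|\widehat{\mu_Y}(\lambda)|^2\leq CN^{d-2}\|\mu\|^2$. Since $\int(N^2+\lambda^2)^{-s}\d\lambda=CN^{-d-2}$, finite measures belong to $H^{-s}(Z)$, and for $L\in\N$
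\begin{equation}\label{eq tail}
\sum_{N_Y>L}\int_\R\frac{|\widehat{\mu_Y}(\lambda)|^2}{(N_Y^2+\lambda^2)^{s}}\d\lambda\leq CL^{-3}\|\mu\|^2.
\end{equation}

The next lemma is the dual form of the classical smoothing estimate for the Radon transform, see \cite[Section II.5]{Nat}.

\begin{lemma}\label{lemma forward}
If $\mu$ is a finite signed measure supported in $\{|t|\leq1\}$, then $\|f_\mu\|_{L^2(B_1)}\leq C\|\mu\|_{-s}$.
\end{lemma}

\begin{proof}
Let $\kappa\in C_c(\R)$ be smooth away from the origin with $\kappa(\tau)=|\tau|/2$ on $[-2,2]$. Then $|\hat\kappa(\lambda)|\leq C\langle\lambda\rangle^{-2}$, where $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$. For $\phi\in C_c^\infty(B_1)$, we have
\[
\int f_\mu\,\phi\d x=\int_Z\Gamma\d\mu,\qquad\Gamma(\theta,t)=\int\kappa(t-\theta\cdot x)\,\phi(x)\d x.
\]
It suffices to show that $\|\Gamma\|_{H^s(Z)}\leq C\|\phi\|_{L^2}$. The Fourier transform of $\Gamma$ in $t$ is $\hat\kappa(\lambda)\hat\phi(\lambda\theta)$. Fix an integer $j\geq s/2$. The eigenvalues of the spherical Laplacian $-\Delta_\theta$ are $l(l+d-2)$, and
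\[
\big((l+1)^2+\lambda^2\big)^s\leq C\langle\lambda\rangle^{2s}\Big[1+\big(l(l+d-2)\big)^{2j}\langle\lambda\rangle^{-4j}\Big].
\]
By the chain rule, $|\Delta_\theta^j[\hat\phi(\lambda\theta)]|\leq C\langle\lambda\rangle^{2j}\sum_{|\alpha|\leq2j}|(\partial^\alpha\hat\phi)(\lambda\theta)|$. As $2s-4=d-1$, we obtain
\begin{align*}
\|\Gamma\|_{H^s(Z)}^2&\leq C\sum_{|\alpha|\leq2j}\int_\R\int_{S^{d-1}}\langle\lambda\rangle^{d-1}|(\partial^\alpha\hat\phi)(\lambda\theta)|^2\d\theta\d\lambda\\
&\leq C\sum_{|\alpha|\leq2j}\big(\|\partial^\alpha\hat\phi\|_{L^2}^2+\|\partial^\alpha\hat\phi\|_{L^\infty}^2\big)\leq C\|\phi\|_{L^2}^2,
\end{align*}
because $\phi$ is supported in $B_1$.
\end{proof}

\subsection{Local inversion}

For $F\in L^2(\R^d)$ and $z\in\R^d$, define a tempered distribution $D_{z,Y}F$ on $\R$ by
\[
\widehat{D_{z,Y}F}(\lambda)=-\frac{|\lambda|^{d+1}}{2(2\pi)^{d-1}}\int_{S^{d-1}}Y(\theta)\,e^{i\lambda\theta\cdot z}\,\hat F(\lambda\theta)\d\theta.
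\]
Formally, this expression recovers $\mu^z_Y$ from the values of $f_\mu$ on the whole space. If only the values on a ball are correct, the error is a polynomial. This reflects the moment conditions for the range of the Radon transform \cite{Lud}.

\begin{lemma}\label{lemma inversion}
Let $f$ and $\mu$ be as in \eqref{eq representation}, and let $F\in L^2(\R^d)$ agree with $f$ on $B_1(z)$. Then $\mu^z_Y-D_{z,Y}F$ coincides on $(-1,1)$ with a polynomial of degree less than $N_Y$.
\end{lemma}

\begin{proof}
After a translation, $z=0$. Let $l=\deg Y$ and regard $Y$ as a homogeneous polynomial on $\R^d$. Take an even function $q\in C_c^\infty(-1,1)$ and define $\Phi$ by
\[
\hat\Phi(\xi)=\hat q(|\xi|)=\int q(\tau)\cos(\tau|\xi|)\d\tau.
\]
By finite speed of propagation for the wave equation, $\cos(\tau|\xi|)$ is the Fourier transform of a distribution supported in $\{|x|\leq|\tau|\}$. Since $\hat\Phi$ decays rapidly, $\Phi\in C_c^\infty(B_1)$.

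The function $\phi=Y(\partial)\Delta\Phi$ is orthogonal to affine functions, and
\[
\hat\phi(\lambda\theta)=-\lambda^2\,Y(\theta)\,\widehat{q^{(l)}}(\lambda)\qquad\forall\ \lambda\in\R,\ \theta\in S^{d-1}.
\]
By the Fourier slice theorem, the integral of $\phi$ over $\{\theta\cdot x=\tau\}$ is $Y(\theta)q^{(l+2)}(\tau)$. Hence
\[
\int F\phi\d x=\int f_\mu\phi\d x=\int_ZY(\theta)\int_\R\frac{|\tau-t|}2\,q^{(l+2)}(\tau)\d\tau\d\mu(\theta,t)=\langle\mu_Y,q^{(l)}\rangle.
\]
On the other hand, Plancherel's identity in polar coordinates gives $\int F\phi\d x=\langle D_{0,Y}F,q^{(l)}\rangle$.

Both $\mu_Y$ and $D_{0,Y}F$ have parity $(-1)^l$. The $l$-th derivative of their difference is thus an even distribution which annihilates all even test functions on $(-1,1)$. It therefore vanishes on this interval.
\end{proof}

We need two bounds on the operators $D_{z,Y}$. In the second one, the average over the centre $z$ is what makes the exponent independent of the dimension.

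\begin{lemma}\label{lemma average}
Let $F\in L^2(\R^d)$, $a>0$ and $h_Y=1/(aN_Y)$. With constants depending only on $d$ and $\eta$,
\begin{align}
\sum_Y\int_\R|\lambda|^{-2s}\big|\widehat{D_{z,Y}F}(\lambda)\big|^2\d\lambda&\leq C\|F\|_{L^2}^2\qquad\forall\ z\in\R^d,\label{eq plancherel}\\
\int_{B_1}\sum_YN_Y^{-2s}\big\|\eta_{h_Y}*D_{z,Y}F\big\|_{L^2(\R)}^2\d z&\leq Ca^4\|F\|_{L^2}^2.\label{eq average}
\end{align}
\end{lemma}

\begin{proof}
Since $2(d+1)-2s=d-1$, the first bound follows from Parseval's identity on the sphere and Plancherel's identity on $\R^d$.

For the second, we use the Agmon--H\"ormander estimate \cite{AH}
\[
\int_{B_1}\bigg|\int_{S^{d-1}}g(\theta)e^{i\lambda\theta\cdot z}\d\theta\bigg|^2\d z\leq C|\lambda|^{1-d}\|g\|_{L^2(S^{d-1})}^2.
\]
To verify it, bound $1_{B_1}(z)$ by $e^{1-|z|^2}$ and expand the square. This produces the kernel $Ce^{-\lambda^2|\theta-\theta'|^2/4}$, whose integral in either variable is at most $C|\lambda|^{1-d}$, so Schur's test applies.

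Take $g=Y\hat F(\lambda\,\cdot)$ and use \eqref{eq addition}. The left-hand side of \eqref{eq average} is then at most
\[
C\int_\R\bigg[\sum_{N\geq1}\frac{\lambda^4}{N^5}\Big|\hat\eta\Big(\frac{\lambda}{aN}\Big)\Big|^2\bigg]\,|\lambda|^{d-1}\int_{S^{d-1}}|\hat F(\lambda\theta)|^2\d\theta\d\lambda.
\]
Put $u=|\lambda|/a$. Since $v^4|\hat\eta(v)|^2\leq C\min\{v,1/v\}$ for $v>0$, the bracket is at most
\[
Ca^4\bigg(\sum_{N\leq u}\frac1u+\sum_{N>u}\frac u{N^2}\bigg)\leq Ca^4.\qedhere
\]
\end{proof}

\section{Extrapolation to the convex hull}\label{section extrapolation}

\subsection{Separating a polynomial from a sparse measure}\label{section decoder}

We now recover the polynomial of Lemma \ref{lemma inversion}. Fix $M,N,L\in\N$. For integers $|k|\leq N$, let
\[
t_k=\frac k{2N},\qquad I_k=\Big[t_k-\frac14,\,t_k+\frac14\Big],\qquad\gamma_k(t)=e^{-64N(t-t_k)^2},\qquad h=\frac1{3200\,MN}.
\]
The Gaussian weights prevent polynomials from concentrating at the ends of an interval. All constants in this subsection are absolute.

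\begin{lemma}\label{lemma hermite}
Let $p$ be a polynomial of degree less than $N$ and $g=\gamma_kp$. Then
\[
\|g\|_{L^2(\R)}^2\leq\tfrac43\|g\|_{L^2(I_k)}^2,\qquad\|g\|_{L^\infty}\leq5\sqrt N\,\|g\|_{L^2(I_k)},\qquad\|g\|_{L^2(\R)}\leq2\|\gamma_k\cdot(\eta_h*p)\|_{L^2(\R)}.
\]
\end{lemma}

\begin{proof}
Translate $t_k$ to $0$, set $\alpha=128N$ and write $\|\cdot\|$ for the norm of $L^2(\R)$. The function $g$ is a combination of the first $N$ eigenfunctions of the harmonic oscillator $-\partial_t^2+\alpha^2t^2$, whose eigenvalues are $\alpha(2j+1)$ for $0\leq j<N$. Thus
\[
\|g'\|^2+\alpha^2\|tg\|^2\leq256N^2\|g\|^2.
\]
The first claim follows from $\int_{|t|>1/4}g^2\leq16\|tg\|^2\leq\frac14\|g\|^2$. The second follows from the first and $\|g\|_{L^\infty}^2\leq\|g\|\,\|g'\|\leq16N\|g\|^2$.

Next, $\gamma_kp'=g'+\alpha tg$ and $\int tgg'\d t\leq0$, so $\|\gamma_kp'\|\leq16N\|\gamma_kp\|$. We iterate this bound in the Taylor expansion of $p$ and find that
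\[
\|\gamma_k\cdot(\eta_h*p-p)\|\leq\big(e^{16Nh}-1\big)\|g\|\leq\tfrac12\|g\|.\qedhere
\]
\end{proof}

Given a smooth function $v:\R\to\R$, consider the convex functional
\begin{equation}\label{eq program}
(p,b)\mapsto\big\|\gamma_k\cdot\big(\eta_h*(v+p)\big)-b\big\|_{L^2(I_k)}+5\sqrt N\,\|b\|_{L^1(I_k)},
\end{equation}
where $p$ is a polynomial of degree less than $N$ and $b\in L^2(I_k)$. It has the form of the square-root lasso \cite{BCW}. Let $(p_k,b_k)$ minimize it up to an additive error $1/L$, with the choice $(0,0)$ if $v=0$. We set
\[
P[v]=\frac{\sum_k\gamma_k^2\,p_k}{\sum_k\gamma_k^2}.
\]

\begin{lemma}\label{lemma decoder}
Assume that $\nu=v+e+P$ on $(-1,1)$, where $\nu$ is a signed measure consisting of at most $M$ atoms, $e$ is a distribution on $\R$, and $P$ is a polynomial of degree less than $N$. Then
\[
\|P[v]-P\|_{L^2(-1/2,1/2)}^2\leq C\big(\|\eta_h*e\|_{L^2(\R)}^2+\sqrt N\,L^{-2}\big).
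\]
\end{lemma}

\begin{proof}
{\bf One window.} Fix $k$. In this step, all functions and norms are taken on $I_k$. Set
\[
b^*=\gamma_k\cdot(\eta_h*\nu),\qquad e_k=\gamma_k\cdot(\eta_h*e),\qquad g=\gamma_k\cdot\big(\eta_h*(p_k-P)\big),
\]
as well as $\beta=b_k-b^*$ and $r=\gamma_k\cdot(\eta_h*(v+p_k))-b_k$. Then $g=r+e_k+\beta$.

The function $b^*$ vanishes outside a set $E$ of length at most $2Mh=1/(1600N)$. Therefore
\[
\|\beta\|_{L^1}\leq\|b_k\|_{L^1}-\|b^*\|_{L^1}+2\|\beta\|_{L^1(E)}\leq\|b_k\|_{L^1}-\|b^*\|_{L^1}+\frac{\|\beta\|_{L^2}}{20\sqrt N}.
\]
We compare $(p_k,b_k)$ with $(P,b^*)$ in \eqref{eq program} and obtain
\begin{equation}\label{eq T}
T:=\|r\|_{L^2}+5\sqrt N\|\beta\|_{L^1}\leq\|e_k\|_{L^2}+L^{-1}+\tfrac14\|\beta\|_{L^2}.
\end{equation}
By the $L^\infty$-bound of Lemma \ref{lemma hermite},
\[
\|g\|_{L^2}^2=\langle g,r+e_k+\beta\rangle\leq\|g\|_{L^2}\big(T+\|e_k\|_{L^2}\big).
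\]
Hence $\|g\|_{L^2}\leq T+\|e_k\|_{L^2}$ and $\|\beta\|_{L^2}\leq2T+2\|e_k\|_{L^2}$. Inserting the latter into \eqref{eq T} yields $T\leq3\|e_k\|_{L^2}+2/L$, and thus $\|g\|_{L^2}\leq4\|e_k\|_{L^2}+2/L$.

{\bf Combining the windows.} The other two bounds of Lemma \ref{lemma hermite} now give
\[
\|\gamma_k(p_k-P)\|_{L^2(\R)}^2\leq C\big(\|\gamma_k\cdot(\eta_h*e)\|_{L^2(\R)}^2+L^{-2}\big).
\]
The Gaussians have width of order $N^{-1/2}$ and spacing $1/(2N)$. Thus $\sum_k\gamma_k^2\leq C\sqrt N$ on $\R$ and $\sum_k\gamma_k^2\geq c\sqrt N$ on $[-1/2,1/2]$. By Jensen's inequality,
\[
\|P[v]-P\|_{L^2(-1/2,1/2)}^2\leq\frac C{\sqrt N}\sum_{|k|\leq N}\|\gamma_k(p_k-P)\|_{L^2(\R)}^2,
\]
and the claim follows.
\end{proof}

\subsection{An extension operator}

The following procedure turns an approximation of a network on $U$ into an approximation on $K$. Its input need not be a network.

\begin{theorem}\label{theorem extension}
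There is a function $\zeta\in C_c^\infty(U)$ with $0\leq\zeta\leq1$, depending only on $U$ and $K$, such that the following holds. For $m,L\in\N$, the randomized map $\Ext_{m,L}:C_c^\infty(\R^d)\to C^0(K)$ constructed below satisfies $\Ext_{m,L}(0)=0$ and
\[
\E\|\Ext_{m,L}(G)-f\|_{L^2(K)}^2\leq Cm^4\|G-\zeta f\|_{L^2(\R^d)}^2+C\,\frac{1+\|f\|_{\mathrm{path}}^2}{L^2}
\]
for all $G\in C_c^\infty(\R^d)$ and $f\in\F_m$. The constant $C$ depends only on $U$ and $K$.
\end{theorem}

\begin{proof}
{\bf Step 1. Covering the hyperplanes.} Fix a closed ball $B^0\subset U$. Replacing $K$ by $\conv(K\cup B^0)$, we may assume that $K$ is convex and contains $B^0$. Let $Z_K\subset Z$ be the compact set of hyperplanes which meet $K$. Each of them meets $U$, since otherwise the connected set $U$, and with it $\conv(U)$, would lie in one of the two open half-spaces.

By compactness, there are finitely many balls with $\overline{B_{2r_j}(x_j)}\subset U$ such that the open sets
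\[
Z_j=\{(\theta,t):|t-\theta\cdot x_j|<r_j/8\}\subset\{|t|\leq1\}
\]
cover $Z_K$. Choose $\chi_j\in C_c^\infty(Z_j)$ with $\sum_j\chi_j=1$ on $Z_K$. Let $\zeta$ equal one on $B^0$ and on all the balls $B_{2r_j}(x_j)$. We write $F=\zeta f$ and take $\mu$ as in \eqref{eq representation}.

{\bf Step 2. Reconstructing $\chi_j\mu$.} Fix $j$. We translate and dilate such that $x_j=0$ and $r_j=1$. By \eqref{eq invariance}, this changes the estimate below only by a constant. Let $\omega\in C_c^\infty(-1/2,1/2)$ equal one on $[-1/4,1/4]$, and draw $z$ uniformly from $B_{1/8}$.

For every $Y$ with $N_Y\leq L$, compute $\tilde P_Y=P[D_{z,Y}G]$ as in Section \ref{section decoder} with $M=2m$ and $N=N_Y$. Here $D_{z,Y}G$ is smooth because its Fourier transform decays rapidly. Define the measures
\[
\rho=\omega(t)\sum_{N_Y\leq L}Y(\theta)\big(D_{z,Y}G+\tilde P_Y\big)(t)\d\theta\d t,\qquad\tilde\mu_j=\chi_j\cdot(S_z^{-1})_\sharp\rho.
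\]
On the support of $\chi_j$, we have $\omega(t-\theta\cdot z)=1$. Hence $\chi_j\mu=\chi_j\cdot(S_z^{-1})_\sharp(\omega\mu^z)$, and \eqref{eq invariance} gives
\[
\|\chi_j\mu-\tilde\mu_j\|_{-s}\leq C\|\omega\mu^z-\rho\|_{-s}.
\]

Since $F=f$ on $B_1(z)$, Lemma \ref{lemma inversion} provides polynomials $P_Y$ of degree less than $N_Y$ such that
\[
\mu^z_Y=D_{z,Y}G+e_Y+P_Y\quad\text{on }(-1,1),\qquad e_Y:=D_{z,Y}(F-G).
\]
Consequently
\[
\omega\mu^z-\rho=\omega\sum_{N_Y\leq L}Y\otimes e_Y+\sum_{N_Y\leq L}Y\otimes\omega(P_Y-\tilde P_Y)+\sum_{N_Y>L}Y\otimes(\omega\mu^z)_Y.
\]
We estimate the squared norms of the three terms. For the first, \eqref{eq invariance} and \eqref{eq plancherel} give the bound $C\|F-G\|_{L^2}^2$. For the third, \eqref{eq tail} gives $CL^{-3}\|f\|_{\mathrm{path}}^2$. Each $\mu^z_Y$ consists of at most $2m$ atoms, so Lemma \ref{lemma decoder} bounds the second by
\[
C\sum_YN_Y^{-2s}\Big(\|\eta_{h_Y}*e_Y\|_{L^2}^2+\sqrt{N_Y}\,L^{-2}\Big),\qquad h_Y=\frac1{6400\,mN_Y}.
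\]
The series $\sum_YN_Y^{1/2-2s}$ converges. We average over $z$ and apply \eqref{eq average} with $a=6400m$ to find that
\begin{equation}\label{eq measure recovery}
\E\|\chi_j\mu-\tilde\mu_j\|_{-s}^2\leq Cm^4\|F-G\|_{L^2}^2+C\big(1+\|f\|_{\mathrm{path}}^2\big)L^{-2}.
\end{equation}

{\bf Step 3. The affine part.} We return to the original coordinates and set
\[
g=\sum_jf_{\chi_j\mu},\qquad\tilde g=\sum_jf_{\tilde\mu_j},\qquad\Ext_{m,L}(G)=\tilde g+\Pi(G-\tilde g),
\]
where $\Pi$ is the $L^2(B^0)$-orthogonal projection onto affine functions. If $G=0$, all $\tilde\mu_j$ vanish and so does the output.

The atoms of $(1-\sum_j\chi_j)\mu$ are hyperplanes which miss the convex set $K$. Therefore $f-g$ is affine on $K$. As $F=f$ on $B^0\subseteq K$, this means that $f=g+\Pi(F-g)$ on $K$. All norms on the space of affine functions are equivalent, so
\[
\|\Ext_{m,L}(G)-f\|_{L^2(K)}\leq C\big(\|\tilde g-g\|_{L^2(B_1)}+\|G-F\|_{L^2}\big).
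\]
We conclude by Lemma \ref{lemma forward} and \eqref{eq measure recovery}.
\end{proof}

\subsection{The transfer inequality}

\begin{theorem}\label{theorem transfer}
For all $m\in\N$ and $f\in\F_m$, we have $\|f\|_{L^2(K)}\leq Cm^2\|f\|_{L^2(U)}$.
\end{theorem}

\begin{proof}
Take $G=0$ in Theorem \ref{theorem extension} and let $L\to\infty$.
\end{proof}

To see that the exponent is optimal, we use a bump which is a sum of few ridge functions.

\begin{lemma}\label{lemma bump}
Let $B^*\subseteq K$ be a fixed ball at positive distance from $U$. For large $m$, there are an integer $N\in[2\log m,\,C\log m]$ and a function
\[
\Psi(x)=\sum_{r=1}^Rg_r(\theta_r\cdot x),\qquad R=(2N+1)^d,\quad|\theta_r|=1,\quad|g_r|,|g_r'|,|g_r''|\leq1,
\]
such that $|\Psi|\leq m^{-3}$ on $U$ and $\|\Psi\|_{L^2(B^*)}\geq cN^{-2-d/4}$.
\end{lemma}

\begin{proof}
Let $x^*$ be the centre of $B^*$ and
\[
p(x)=\prod_{j=1}^d\cos^{2N}\Big(\frac{x_j-x_j^*}2\Big)=\sum_{k\in\{-N,\dots,N\}^d}c_k\cos\big(k\cdot(x-x^*)\big).
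\]
The coefficients $c_k$ are non-negative and sum to one. On $B_1$, we have
\[
1-\frac N4|x-x^*|^2\leq p(x)\leq\exp\Big(-\frac N4|x-x^*|^2\Big).
\]
Take $\Psi=p/(dN^2)$ and $N=\lceil C_0\log m\rceil$ with a sufficiently large constant $C_0$.
\end{proof}

For $J\in\N$, let $\mathcal Ig_r$ be the piecewise linear interpolant of $g_r$ on $J$ equal subintervals of $[-1,1]$. On $B_1$, the function $\mathcal Ig_r(\theta_r\cdot x)$ is a network with $J+1$ neurons and path norm at most $C$. It differs from $g_r(\theta_r\cdot x)$ by at most $J^{-2}$.

\begin{theorem}\label{theorem sharp}
If $K$ contains a ball at positive distance from $U$, then for large $m$ there is $f\in\F_m$, not identically zero on $K$, such that
\[
\|f\|_{L^2(K)}\geq\frac{c\,m^2}{(\log m)^{4d+2}}\,\|f\|_{L^2(U)}.
\]
\end{theorem}

\begin{proof}
Let $J=\lfloor m/R\rfloor-1$ and $f(x)=\sum_r\mathcal Ig_r(\theta_r\cdot x)$. Then $|f-\Psi|\leq CR^3m^{-2}$ on $B_1$. For large $m$, it follows that $\|f\|_{L^2(U)}\leq CN^{3d}m^{-2}$ and $\|f\|_{L^2(K)}\geq cN^{-2-d/4}$.
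\end{proof}

\begin{remark}
Both the depth and the activation matter. The function $\sigma(\eps-|x-x^*|_{\ell^1})$ is a network with two hidden layers and $2d+1$ neurons which vanishes on $U$ for small $\eps$. For the activation $\cos$, the function $p$ above is a two-layer network with $R$ neurons whose norms on $K$ and $U$ differ by a factor of at least $\exp(cR^{1/d})$ for large $R$.
\end{remark}

\begin{example}
The restriction of $f\in\F_m$ to a plane is again a network of width $m$, which sometimes removes the dimension from the constant. Let $\P$ and $\Q$ be rotationally invariant, with radii uniformly distributed in $[1/2,1]$ and $[1/8,1/4]$ respectively. We apply Theorem \ref{theorem transfer} to two annuli in each plane through the origin and average over the planes. This gives $\|f\|_{L^2(\Q)}\leq Cm^2\|f\|_{L^2(\P)}$ with an absolute constant $C$.
\end{example}

\section{Learning rates outside the training domain}\label{section rates}

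Fix $\Lambda\geq1$. Let $\P$ be a probability measure on $U$ with density $\Lambda^{-1}\leq\varrho\leq\Lambda$, and let $\Q$ be a probability measure on $K$ with density at most $\Lambda$. We observe
\[
(X_i,y_i),\qquad y_i=f(X_i)+\xi_i,\qquad1\leq i\leq n,
\]
where the $X_i\sim\P$ and $\xi_i\sim\mathcal N(0,1)$ are all independent.

\subsection{Least squares}

\begin{theorem}\label{theorem least squares}
Let $n\geq\max\{m,2\}$ and $f\in\Fb_m$. If the estimator $\tilde f$ minimizes the empirical mean squared error over $\Fb_m$ up to $1/n$, then
\[
\E\|\tilde f-f\|_{L^2(\Q)}^2\leq C\,\frac{m^5(\log n)^2}n.
\]
\end{theorem}

\begin{proof}
Since $\tilde f-f\in\F_{2m}$, Theorem \ref{theorem transfer} reduces the claim to the standard bound $\E\|\tilde f-f\|_{L^2(\P)}^2\leq Cm(\log n)^2/n$, whose proof we recall.

The class $\F_m$ has pseudo-dimension at most $V=Cm\log(2m)$ \cite{BHLM}. For every probability measure on $U$ and $\eps\leq1$, the class $\Fb_m$ thus has an $\eps$-net in $L^2$ with at most $(C/\eps)^{CV}$ elements \cite{Hau}. Choose a $1/n$-net for the empirical norm $\|\cdot\|_n$ and compare $\tilde f$ with its nearest element. By near-minimality,
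\[
\|\tilde f-f\|_n^2\leq2\langle\xi,\tilde f-f\rangle_n+\frac1n\leq\frac{2W}{\sqrt n}\Big(\|\tilde f-f\|_n+\frac1n\Big)+\frac{2\|\xi\|_n+1}n.
\]
Given the $X_i$, the variable $W$ is the largest modulus of at most $(Cn)^{CV}$ standard Gaussians. Hence $\E\|\tilde f-f\|_n^2\leq CV\log n/n$.

By \cite[Theorem 11.2]{GKKW} and the same covering bound,
\[
\Pr\Big(\sup_{g\in\Fb_m}\big(\|g-f\|_{L^2(\P)}-2\|g-f\|_n\big)>\eps\Big)\leq3(Cn)^{CV}e^{-cn\eps^2}\qquad\forall\ \eps\geq1/n.
\]
Integrating this tail bound gives $\E\|\tilde f-f\|_{L^2(\P)}^2\leq CV\log n/n$.
\end{proof}

\subsection{Estimation in polynomial time}

Least squares over $\Fb_m$ is a non-convex problem in $m(d+2)$ variables. Theorem \ref{theorem extension} lets us avoid it, since any good estimate of $\zeta f$ will do. We obtain one by soft thresholding \cite{DJ} of the ridgelet transform, which is well adapted to singularities along hyperplanes \cite{Can99,Can03}.

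\begin{lemma}\label{lemma denoising}
Fix $\delta>0$ and let $\zeta$ be as in Theorem \ref{theorem extension}. The estimator $G\in C_c^\infty(B_1)$ defined in \eqref{eq G} satisfies
\[
\E\|G-\zeta f\|_{L^2}^2\leq C\,m\,n^{\delta-1}\qquad\forall\ f\in\Fp_m,\ n\geq2.
\]
\end{lemma}

\begin{proof}
{\bf The transform.} Let $D=3n^{\delta/(2d)}$ and fix an integer $k\geq d$ with $k\delta\geq d(d+1)$, so that $D^{-2k}\leq n^{-d-1}$. For $\alpha=(h,\theta,t)\in(0,\infty)\times Z$, set
\[
\psi_\alpha(x)=h^{-1/2}\,\psi\Big(\frac{\theta\cdot x-t}h\Big),\qquad\psi=c_\psi\,\eta^{(k)},\qquad\mathrm d\pi(\alpha)=h^{-d-1}\d h\d\theta\d t,
\]
and $\mathcal WF(\alpha)=\int F\psi_\alpha\d x$ for $F\in L^2(B_1)$. By the Fourier slice theorem and Plancherel's identity in $t$,
\begin{equation}\label{eq ridgelet}
\int_{\{h<h_0\}}|\mathcal WF|^2\d\pi=C\int_{\R^d}|\hat F(\xi)|^2\int_0^{h_0|\xi|}\frac{|\hat\psi(u)|^2}{u^d}\d u\d\xi
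\end{equation}
for $0<h_0\leq\infty$. We choose $c_\psi$ such that $\mathcal W:L^2(B_1)\to L^2(\pi)$ is an isometry.

From now on, $F=\zeta f$. Note that $\mathcal WF$ vanishes for $|t|>1+h$. Let
\[
\Xi=\{n^{-1}\leq h\leq n,\ |t|\leq1+h\},\qquad\text{so that}\qquad\pi(\Xi)\leq Cn^d.
\]
The inner integral in \eqref{eq ridgelet} is at most $Ch_0^2|\xi|^2$, and $\|\nabla F\|_{L^2}\leq C$. For $h>n$, we use $|\mathcal WF|\leq Ch^{-1/2}$. Together these bounds show that
\begin{equation}\label{eq ridgelet tail}
\int_{\Xi^c}|\mathcal WF|^2\d\pi\leq Cn^{-2}.
\end{equation}

{\bf Sparsity.} Write $f=a_0+\sum_ia_i\sigma(\theta_i\cdot x-t_i)$ with $|\theta_i|=1$ and $|a_0|+\sum_i|a_i|(1+|t_i|)\leq1$. Let $\Xi_0$ consist of those $\alpha\in\Xi$ for which $h\geq1/D$, or for which $(\theta,t)$ is within distance $Dh$ of one of the points $\pm(\theta_i,t_i)$. Since $Z$ has dimension $d$,
\[
\pi(\Xi_0)\leq CmD^d\log n.
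\]
We claim that $|\mathcal WF|\leq CD^{-k}$ on $\Xi\setminus\Xi_0$. For any vector $v$ with $v\cdot\theta=1$, we have
\[
\psi_\alpha=c_\psi h^{k-1/2}\,\partial_v^k\Big[\eta\Big(\frac{\theta\cdot x-t}h\Big)\Big].
\]
Consider $u_i=\zeta\,\sigma(\theta_i\cdot x-t_i)$. Choose the sign for which $|\theta\mp\theta_i|$ is smaller, and distinguish two cases.
\begin{enumerate}
\item If $|\theta\mp\theta_i|\geq Dh/4$, we can take $v\perp\theta_i$ with $|v|\leq C/(Dh)$. Derivatives in the direction $v$ only fall on $\zeta$.
\item Otherwise $|t\mp t_i|\geq3Dh/4$. On the slab $B_1\cap\{|\theta\cdot x-t|\leq h\}$, we then have $|\theta_i\cdot x-t_i|\geq Dh/2-h>0$. Thus $u_i$ is smooth there, and we take $v=\theta$. Here $|v|=1\leq1/(Dh)$.
\end{enumerate}
In both cases, $|\partial_v^ku_i|\leq C(1+|t_i|)(Dh)^{-k}$ on the slab, whose volume is at most $Ch$. Integrating by parts $k$ times gives $|\mathcal Wu_i(\alpha)|\leq C(1+|t_i|)D^{-k}$. The term $a_0\zeta$ is treated as in the second case, and the claim follows by summation.

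{\bf Thresholding.} The empirical coefficient
\[
\tilde c(\alpha)=\frac1n\sum_{i=1}^n\frac{y_i\,\zeta(X_i)\,\psi_\alpha(X_i)}{\varrho(X_i)}
\]
has mean $\mathcal WF(\alpha)$. On $\Xi$, we have $\|\psi_\alpha\|_{L^2(B_1)}\leq C$ and $|\psi_\alpha|\leq C\sqrt n$. The $j$-th absolute moment of a summand is thus at most $C^jj!\,n^{(j-2)/2}$ for $j\geq2$. By Bernstein's inequality,
\[
\Pr\big(|\tilde c(\alpha)-\mathcal WF(\alpha)|>u/\sqrt n\big)\leq2e^{-cu}\qquad\forall\ u\geq1.
\]
Let $T(x)=\operatorname{sign}(x)(|x|-\tau)_+$ with $\tau=C_1\log n/\sqrt n$. For all real $x,x'$,
\[
|T(x')-x|\leq\min\{|x|,2\tau\}+(|x'-x|-\tau)_+.
\]
If $C_1$ is large, then $\E(|\tilde c-\mathcal WF|-\tau)_+^2\leq Cn^{-d-1}$ on $\Xi$. Therefore
\[
\E\int_\Xi|T(\tilde c)-\mathcal WF|^2\d\pi\leq C\tau^2\pi(\Xi_0)+C\big(D^{-2k}+n^{-d-1}\big)\pi(\Xi)\leq Cm\,n^{\delta-1}.
\]
Finally, choose $\zeta_1\in C_c^\infty(B_1)$ with $0\leq\zeta_1\leq1$ and $\zeta_1=1$ on $\spt\zeta$, and set
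\begin{equation}\label{eq G}
G=\zeta_1\int_\Xi T(\tilde c(\alpha))\,\psi_\alpha\d\pi(\alpha).
\end{equation}
Then $G-F=\zeta_1\mathcal W^*(1_\Xi T(\tilde c)-\mathcal WF)$. Since $\mathcal W^*$ is a contraction, the last estimate and \eqref{eq ridgelet tail} prove the lemma.
\end{proof}

Below we count arithmetic operations on real numbers. The dimension, the finitely many balls from the proof of Theorem \ref{theorem extension} and explicit choices of all cut-off functions are fixed. The values $\varrho(X_i)$ are part of the input.

\begin{theorem}\label{theorem algorithm}
Fix $\delta>0$ and let $n\geq\max\{m,2\}$. The estimator $\tilde f=\Ext_{m,n}(G)$ satisfies
\[
\E\|\tilde f-f\|_{L^2(\Q)}^2\leq C\,\frac{m^5}{n^{1-\delta}}\qquad\forall\ f\in\Fp_m.
\]
It can be computed, and evaluated at any point of $K$ to accuracy $1/n$, with a number of operations which is polynomial in $n$ and $\max_i|y_i|$. In particular, the expected number of operations is polynomial in $n$.
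\end{theorem}

\begin{proof}
{\bf Error.} Combine Lemma \ref{lemma denoising} with Theorem \ref{theorem extension} for $L=n$.

{\bf Integrals.} By \eqref{eq G}, the derivatives of $G$ of any fixed order are polynomially bounded. The Fourier integrals which define $D_{z,Y}G$ can therefore be truncated at a polynomial radius, with inverse polynomial error. After this truncation, every integral in the construction is over a domain of fixed dimension and polynomial diameter. The integrands and their Lipschitz constants are polynomially bounded (for $\tilde P_Y$, see below), and the integrals are nested a fixed number of times. Riemann sums of polynomial size thus give any prescribed inverse polynomial accuracy.

{\bf Convex programs.} There are $O(n^d)$ programs of the form \eqref{eq program}. In each, we expand the unknown $g=\gamma_k\cdot(\eta_h*p)$ in the $N\leq n$ orthonormal Hermite functions from Lemma \ref{lemma hermite}. The task is to minimize $\|u+g\|_*$, where
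\[
u=\gamma_k\cdot(\eta_h*v),\qquad\|w\|_*=\inf_b\big(\|w-b\|_{L^2(I_k)}+5\sqrt N\|b\|_{L^1(I_k)}\big)\leq\|w\|_{L^2(I_k)}.
\]
Pairing $g=(g-b)+b$ with $g$ and using Lemma \ref{lemma hermite} shows that $\|g\|_{L^2(I_k)}\leq\|g\|_*$. Hence near-minimizers have polynomially bounded Hermite coefficients. By the same lemma, so do the functions $\gamma_kp_k$. It follows that $\tilde P_Y$ has a polynomially bounded Lipschitz norm on $[-1/2,1/2]$.

It also follows that replacing $u$ and the Hermite functions by their averages on a grid of polynomial size changes the objective by at most $1/(4n)$ on the relevant bounded set. For a step function $w$, the infimum defining $\|w\|_*$ may be taken over step functions $b$, by Jensen's inequality. We are left with a second-order cone program of polynomial size over a polynomially bounded set, which can be solved to accuracy $1/(2n)$ in polynomial time.
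\end{proof}

\subsection{A lower bound for all estimators}

Testing a multiple of the network from Theorem \ref{theorem sharp} against zero only gives a lower bound of about $m^4/n$. To gain the remaining factor $m$, we conceal its interpolation error by adding random neurons in every cell of the grid.

\begin{theorem}\label{theorem lower bound}
Assume in addition that the density of $\Q$ is at least $\Lambda^{-1}$ on a ball $B^*\subseteq K$ at positive distance from $U$. Then for all sufficiently large $m$ and all $n\in\N$,
\[
\inf_{\tilde f}\sup_{f\in\Fp_m}\E\|\tilde f-f\|_{L^2(\Q)}^2\geq\frac c{(\log m)^{6d+11}}\,\min\Big\{1,\frac{m^5}n\Big\},
\]
where the infimum is over all, possibly randomized, estimators.
\end{theorem}

\begin{proof}
The left-hand side is non-increasing in $n$, so we may assume that $n\geq m^5$. Take $N$, $R$, $g_r$, $\theta_r$ and $\Psi$ from Lemma \ref{lemma bump}, and set
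\[
J=\Big\lfloor\frac m{100RN}\Big\rfloor,\qquad\ell=\frac2J,\qquad\tau=\frac{c_1J^{5/2}}{N\sqrt n},\qquad\Delta=\tau\|\Psi\|_{L^2(\Q)}.
\]
The constant $c_1\in(0,1]$ is chosen in Step 3. Note that $\Delta\geq c\tau N^{-2-d/4}$.

{\bf Step 1. Two random networks.} By Bernstein's inequality for polynomials, $|q'(0)|\leq N\|q\|_{C^0[-1,1]}$ if $\deg q\leq N$. The Hahn--Banach theorem yields a signed measure $\kappa$ on $[-1,1]$ with
\[
\|\kappa\|\leq N,\qquad\int a\d\kappa(a)=1,\qquad\int a^j\d\kappa(a)=0\quad\text{for }2\leq j\leq N.
\]
Let $\kappa=\kappa_1-\kappa_0$ be its decomposition into positive and negative parts.

Divide $[-1,1]$ into $J$ intervals $I$ of length $\ell$. For $v\in I$, let $T_{I,v}$ be the continuous function which vanishes outside $I$, is affine on both sides of $v$ in $I$, and whose slope jumps by one at $v$. It is a sum of three neurons with path norm at most $C$, and $|T_{I,v}|\leq\ell$. With $v$ uniformly distributed in $I$, put
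\[
V_{r,I}=\ell\,g_r''(v)\,T_{I,v}.
\]
Then $|V_{r,I}|\leq\ell^2$. As $T_{I,v}$ is the Dirichlet Green's function of $I$,
\[
e_{r,I}:=\E V_{r,I}=(g_r-\mathcal Ig_r)\,1_I.
\]

For $\iota\in\{0,1\}$, let $u^\iota_{r,I}=\sum_jA_jV^{(j)}_{r,I}$, where $\{A_j\}$ is a Poisson process with intensity $\kappa_\iota$ and the $V^{(j)}_{r,I}$ are independent copies of $V_{r,I}$. These choices are made independently for all $(r,I)$. On $B_1$, define
\begin{align*}
f^0(x)&=\tau\sum_{r,I}u^0_{r,I}(\theta_r\cdot x),\\
f^1(x)&=\tau\sum_r\mathcal Ig_r(\theta_r\cdot x)+\tau\sum_{r,I}u^1_{r,I}(\theta_r\cdot x)=\tau\Psi(x)+\tau\sum_{r,I}\big(u^1_{r,I}-e_{r,I}\big)(\theta_r\cdot x).
\end{align*}
If $w$ is a linear combination of evaluations at finitely many given points, then
\[
\log\E e^{\langle w,u^1_{r,I}\rangle}-\log\E e^{\langle w,u^0_{r,I}\rangle}=\int\E\big[e^{a\langle w,V_{r,I}\rangle}-1\big]\d\kappa(a)=\langle w,e_{r,I}\rangle+O(|w|^{N+1}).
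\]
Thus the values of $u^0_{r,I}$ and $u^1_{r,I}-e_{r,I}$ at these points have the same mixed moments up to order $N$.

{\bf Step 2. The networks are admissible and far apart.} The total number of Poisson points in $f^\iota$ has mean at most $RJN$. With probability at least $19/20$, it is at most $20RJN$. In this case, $f^\iota$ has at most $R(J+1)+60RJN\leq m$ neurons and
\[
\|f^\iota\|_{\mathrm{path}}\leq C\tau(R+\ell RJN)\leq C\tau RN\leq1
\]
for large $m$, since $n\geq m^5$ implies $\tau\leq(RN)^{-5/2}$.

At a given point $x$, at most one interval contributes for each $r$. Hence
\[
\E|f^\iota(x)-\iota\tau\Psi(x)|^2\leq C(\tau RN\ell^2)^2=o(\Delta^2)\qquad\text{as }m\to\infty,
\]
uniformly in $x\in B_1$ and $n$. By Markov's inequality, for large $m$ the event
\begin{equation}\label{eq good event}
f^\iota\in\Fp_m\qquad\text{and}\qquad\|f^\iota-\iota\tau\Psi\|_{L^2(\Q)}\leq\Delta/4
\end{equation}
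has probability at least $9/10$.

{\bf Step 3. The data have almost the same law.} Each slab $\{\theta_r\cdot x\in I\}$ has $\P$-measure at most $C_2\ell$. By Chebyshev's inequality and a union bound, all $RJ$ slabs contain at most $2C_2n\ell$ sample points, except with probability $CRJ/(n\ell)=o(1)$. We condition on such a sample $X_1,\dots,X_n$.

Fix $(r,I)$. Let $W^0,W^1\in\R^n$ be the values of $\tau u^0_{r,I}$ and $\tau(u^1_{r,I}-e_{r,I})$ at the points $\theta_r\cdot X_i$. Then
\[
|W^\iota|\leq b\,(Z_\iota+1),\qquad b=\tau\ell^2\sqrt{2C_2n\ell}\leq\frac{Cc_1}N,
\]
where $Z_\iota$ is a Poisson variable of mean at most $N$. Put $q=N+1$ and choose $c_1$ such that $b\leq e^{-2}/q$. From $x^q\leq(q/e)^qe^x$ and $\E e^{Z_\iota+1}\leq e^{2q}$, we obtain
\[
\E|W^\iota|^q\leq(eqb)^q\leq e^{-N}.
\]

Let $\varphi$ be the standard Gaussian density on $\R^n$. Its $q$-th derivative in a unit direction is a Hermite polynomial times $\varphi$ and has $L^1$-norm at most $\sqrt{q!}$. Hence $\varphi(\cdot-w)$ differs in $L^1$ by at most $|w|^q$ from its Taylor polynomial of degree $N$ in $w$. By Step 1, this Taylor polynomial has the same expectation for $w=W^0$ and $w=W^1$. The laws of $W^0+\xi$ and $W^1+\xi$ are therefore within $e^{-N}$ in total variation distance.

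Adding an independent vector does not increase this distance. We exchange the $RJ$ summands one at a time, at a total cost of $RJe^{-N}\leq1/m$. It remains to add the vector $(\tau\Psi(X_i))_i$, whose length is at most $\tau\sqrt n\,m^{-3}\leq m^{-1/2}$. This changes the law of a mixture of standard Gaussians by at most $m^{-1/2}$. For large $m$, the laws of the data under $f^0$ and $f^1$ are thus within $1/10$ in total variation distance.

{\bf Step 4. Reduction to testing.} Draw $\iota$ uniformly from $\{0,1\}$ and generate data from $f^\iota$. Given an estimator $\tilde f$, guess $\iota$ according to whether $0$ or $\tau\Psi$ is closer to $\tilde f$ in $L^2(\Q)$. By Step 3, the guess is wrong with probability at least $9/20$. With probability at least $7/20$, it is wrong and \eqref{eq good event} holds. On this event, $f^\iota\in\Fp_m$ and $\|\tilde f-f^\iota\|_{L^2(\Q)}\geq\Delta/4$. We conclude that
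\[
\sup_{f\in\Fp_m}\E\|\tilde f-f\|_{L^2(\Q)}^2\geq c\Delta^2\geq\frac{c\,J^5}{n\,N^{6+d/2}}\geq\frac{c\,m^5}{n\,N^{6d+11}}.\qedhere
\]
\end{proof}

Since $\Fp_m\subseteq\Fb_m$, Theorems \ref{theorem least squares} and \ref{theorem lower bound} give the rate stated in the introduction.

\begin{corollary}
Under the assumptions of Theorem \ref{theorem lower bound}, the estimate \eqref{eq intro rate} holds for large $m$ and all $n\geq m^5$, both over $\Fp_m$ and over $\Fb_m$.
\end{corollary}

\begin{remark}
We have not determined the powers of the logarithms, nor the dependence of the constants on $d$ for general domains. The degree of the polynomial in Theorem \ref{theorem algorithm} grows with $d$. Whether networks of unrestricted width trained with weight decay attain the rate $m^5/n$ is also left open.
\end{remark}

\end{document}
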